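\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ph}{\hat{\pi}_0^H}
\newcommand{\ep}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}:\ }
\newcommand{\done}{\hfill$\square$\par\medskip}
\begin{document}

\noindent\textbf{\Large A logarithmic limit to plugging in the proportion of true null hypotheses: worst-case FDR of the adaptive Benjamini-Hochberg-Heyse procedure}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The adaptive Benjamini-Hochberg-Heyse procedure divides the level of Heyse's procedure for discrete tests by an estimate of the proportion of true null hypotheses ($\pi_0$). Its false discovery rate (FDR) is studied for independent exact tests with fixed supports, each null being true independently with probability $\pi_0$. With the estimator of Biswas and Chattopadhyay, and thresholds bounded away from $0$ and $1$, the worst-case FDR at nominal level $\alpha$ is shown to be $(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$. Knowing $\pi_0$ does not remove the inflation: to first order as $\pi_0\to0$, the quantity that has to be plugged in for control at all levels is $\pi_0\log(1/\pi_0)$. For two-sided Fisher's exact tests in this model, the ratio of the FDR to $\alpha$ is bounded when the two groups have equal sizes and unbounded when their sizes differ by one.\\

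\noindent\textbf{Keywords}: Discrete $p$-values, False discovery rate, Two-group model, Fisher's exact test.\\

\noindent\textbf{MSC 2020:} 62J15, 62F03.

\section{Introduction}
The procedure of Benjamini and Hochberg (1995) (henceforth BH) loses power on count data for two reasons. It ignores the proportion $\pi_0$ of true null hypotheses, and it treats discrete null $p$-values as uniform. The usual remedy for the first loss is to divide the level by an estimate of $\pi_0$ (Storey et al.\ 2004, Benjamini et al.\ 2006, Blanchard and Roquain 2009). For the second, Heyse (2011) replaced the uniform distribution by the average of the null distributions (henceforth BHH). Chen et al.\ (2018) combined the two remedies in the adaptive BHH procedure (henceforth ABHH). They found it conservative in simulations with independent tests, and suggested that an inverse moment inequality for the estimator might lead to a proof. Biswas and Chattopadhyay (2020) proposed a modified estimator $\ph$, in a model where the nulls are true independently with probability $\pi_0$ and every test has its own null and alternative distributions. They studied the adaptive BH procedure, observed that their argument does not reach ABHH, and left its FDR for further investigation.

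Later work on plug-in estimators concerns BH and its weighted versions (Meah and D\"ohler 2026, Ignatiadis et al.\ 2026). BHH itself can exceed its level (Heller and Gur 2011), and D\"ohler et al.\ (2018) gave valid procedures with different critical values. The closest earlier result is due to Barber and Samworth (2025). Building on Armstrong (2022), they studied BH at level $q$ for independent $p$-values that are valid only on average. They showed that the FDR is at most $1.93q$ and can be as large as $7q/6$. Their upper bound covers BHH, but it carries no factor $\pi_0$. The logarithmic inflations of BH known to us all need dependence (Benjamini and Yekutieli 2001, Guo and Rao 2008, Su 2018, Barber and Samworth 2025). One might therefore expect ABHH to be valid up to a constant factor for independent tests.

We show that this is false and determine the size of the failure. All results are for the model of Biswas and Chattopadhyay (2020), with independent tests and fixed supports. Those involving $\ph$ assume thresholds bounded away from $0$ and $1$.
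\begin{itemize}
\item For small $q$, the worst-case FDR of BHH at level $q$ is $\pi_0q\{\log(1/\pi_0)+O(1)\}$, whereas that of BH is at most $\pi_0q$. The upper bound holds for all $q$ and improves on $1.93q$ when $\pi_0$ is small enough (Theorem 1).
\item The worst-case FDR of ABHH is asymptotic to $\alpha\log(1/\alpha)$ as $\alpha\to0$ (Theorem 2).
\item If plugging in a continuous function $\psi(\ph)$ controls the FDR at all levels, then $\psi(x)\ge x\log(1/x)/(1-x)$. Conversely, $\psi(x)=x\{\log(1/x)+C\}$ gives finite-sample control for a suitable constant $C$ (Theorem 3).
\item The inflation of ABHH is bounded under monotone likelihood ratios, which covers two-sided Fisher's exact tests (FET) with equal group sizes. With group sizes $N$ and $N+1$, it can exceed $0.4\sqrt{\log(1/\alpha)}$ for small $\alpha$ (Theorems 4 and 5).
\end{itemize}

Section 2 fixes the model and the procedures. Section 3 builds the examples. Section 4 states and proves the theorems, and Section 5 records what remains open.

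\section{Background}
For $i\in\mathcal I=\{1,\dots,m\}$, the $p$-value $p_i$ takes values in a fixed finite set $S_i\subset(0,1]$ containing $1$. For FET this means that we condition on the total counts. Write $H_i=1$ if the $i$-th null is true and $H_i=0$ otherwise. Throughout, the pairs $(H_i,p_i)$ are independent and $P(H_i=1)=\pi_0\in(0,1]$. Given $H_i=1$, the $p$-value is exact, that is, its distribution function is
\[
F_i(t)=\max\{s\in S_i\cup\{0\}:s\le t\}.
\]
Given $H_i=0$, it has an arbitrary distribution function $G_i$ carried by $S_i$. A \emph{design} is a choice of $m$, the $S_i$ and the $G_i$.

Let $I$ be the indicator function, and put
\[
\mathcal S=\{0\}\cup\bigcup_iS_i,\qquad \Lambda(t)=\sum_iF_i(t),\qquad M(t)=\sum_iI(p_i\le t).
\]
Given a level $Q>0$, which may depend on the data, call $t\in\mathcal S$ \emph{feasible} if $\Lambda(t)\le QM(t)$. BHH at level $Q$ finds the largest feasible point $\hat t$ and rejects the $R=M(\hat t)$ hypotheses with $p_i\le\hat t$. This is the step-up procedure with critical values $\max\{t\in\mathcal S:\Lambda(t)\le Qk\}$, $1\le k\le m$. If $V$ true nulls are rejected, then $\FDR=E[V/\max(R,1)]$, where the expectation is also over the $H_i$.

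This model is favourable to plugging in $\pi_0$. The true nulls cannot be assigned to the tests with the finest supports, and the expected number of true null $p$-values in $[0,t]$ is exactly $\pi_0\Lambda(t)$.

Fix $\ep>0$ and tuning parameters $\ep\le\tau_1\le\dots\le\tau_n<1-\ep$. Put $\lambda_{ij}=\min\{s\in S_i:s\ge\tau_j\}$ and $\eta_j=\max_i\lambda_{ij}$. The estimator of Biswas and Chattopadhyay (2020) is
\[
\ph=\frac1n\sum_{j=1}^n\min\{1,\beta(\tau_j)\},\qquad
\beta(\tau_j)=\frac1{m(1-\eta_j)}+\frac{1-\tau_j}{m(1-\eta_j)}\sum_i\frac{I(p_i>\lambda_{ij})}{1-\lambda_{ij}}.
\]
We call a design \emph{regular} if $\max_i\min S_i\le\tau_1$, as those authors require, and $\eta_n\le1-\ep$. ABHH at nominal level $\alpha\in(0,1)$ is BHH at level $\alpha/\ph$. We write $h_K=1+1/2+\dots+1/K$ and $\|X\|_2=(EX^2)^{1/2}$.

\section{Method of construction}
We arrange the false nulls so that $M$ falls exactly one short of feasibility at $L$ different points. A single true null can then complete any one of these steps. The tests that can complete a step are the same tests that, when their nulls are false, fill the next one.

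\subsection*{Algorithm 1}
\begin{itemize}
\item Choose $q>0$, an integer $L\ge1$ and points $0<a_1<\dots<a_{L+2}\le1$ with $q<a_{L+2}$.
\item For $1\le\ell\le L+1$, form a block of $m_\ell\ge1$ tests with a common support whose two smallest points are $a_\ell$ and $a_{\ell+1}$. In this block let $G_i$ be the point mass at $a_{\ell+1}$.
\item With $k_\ell=1+m_1+\dots+m_{\ell-1}$, make these choices so that
\begin{equation}\label{eq:stair}
q(k_\ell-1)<\Lambda(a_\ell)<qk_\ell,\qquad 1\le\ell\le L.
\end{equation}
\item Let $m_{L+1}\to\infty$ with everything else fixed. This does not affect (\ref{eq:stair}).
\end{itemize}
The last block stops the procedure from passing the staircase. It also makes the estimator of $\pi_0$ converge.

\subsection{FDR of the construction}
\head{Lemma 1} In Algorithm 1, let $\pi_0<1$ and suppose that $Q\to q$ in probability. Then BHH at level $Q$ satisfies
\[
\liminf_{m_{L+1}\to\infty}\FDR\ \ge\ (1-\pi_0qk_L)\sum_{\ell=1}^L\frac{\pi_0m_\ell a_\ell}{k_\ell}(1-\pi_0)^{k_\ell-1}.
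\]

\head{Proof of Lemma 1} Write $u=m_{L+1}$. For $t\ge a_{L+2}$ we have $\Lambda(t)\ge ua_{L+2}$ and $M(t)\le u+O(1)$. For $a_{L+1}\le t<a_{L+2}$ we have $\Lambda(t)\ge ua_{L+1}$ and $M(t)=u\pi_0a_{L+1}+o_P(u)$. Recall that $q<a_{L+2}\le1$. Hence, on an event $\Omega$ whose probability tends to $1$, no $t\ge a_{L+1}$ is feasible and (\ref{eq:stair}) holds with $Q$ in place of $q$.

For a test $i$ in block $\ell\le L$, let $E_i$ be the event that $p_i=a_\ell$, that all nulls in blocks $1,\dots,\ell-1$ are false, and that no other test in blocks $\ell,\dots,L$ takes its smallest value. On $E_i$ we have $H_i=1$, and $i$ is the only test of the first $L$ blocks at its smallest value. So the $E_i$ are disjoint. Since $\sum_{j\le L}m_ja_j\le\Lambda(a_L)<qk_L$, independence and the union bound give
\[
P(E_i)\ge\pi_0a_\ell(1-\pi_0)^{k_\ell-1}(1-\pi_0qk_L).
\]
On $E_i\cap\Omega$ we have $M(t)=k_\ell$ for $a_\ell\le t<a_{\ell+1}$, so $a_\ell$ is feasible. If $\ell<j\le L$ and $a_j\le t<a_{j+1}$, then $M(t)\le k_j-1$ and $\Lambda(t)>Q(k_j-1)$, so $t$ is not feasible. Thus $R=k_\ell$ and $V=1$. Summing over $i$ proves the lemma.\done

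The simplest instance has one test per step. Given $0<q<\tau_1$ and $L\ge1$, choose
\[
q(1-1/L)<a_1<\dots<a_{L+1}<q<a_{L+2}<\tau_1 .
\]
Take $m_1=\dots=m_L=1$, and give block $\ell$ the support $\{a_\ell,a_{\ell+1},\tau_1,\dots,\tau_n,1\}$. Then $k_\ell=\ell$, and $\Lambda(a_\ell)$ is a sum of $\ell$ numbers in $(q(1-1/L),q)$. Hence (\ref{eq:stair}) holds. The design is regular, with $\lambda_{ij}=\eta_j=\tau_j$ and $P(p_i>\tau_j)=\pi_0(1-\tau_j)$, so $\ph\to\pi_0$ in probability.

Now let $Q=\varphi(\ph)$, where $\varphi$ is positive and continuous with $\varphi(\pi_0)=q<\tau_1$. Lemma 1 applies, and letting $a_1\uparrow q$ gives, for $\pi_0<1$ and every $L$,
\begin{equation}\label{eq:lower}
\sup_{\text{regular designs}}\FDR\ \ge\ \pi_0q\,(1-\pi_0qL)\sum_{\ell=1}^L\frac{(1-\pi_0)^{\ell-1}}{\ell}.
\end{equation}

For ABHH we have $\pi_0q=\alpha$. With $\alpha=0.05$ and $\tau_1=0.5$, the right side exceeds $0.056$ for $\pi_0=0.5$, $L=3$, and exceeds $0.075$ for $\pi_0=0.11$, $L=4$. Only the consistency of the estimator on these designs was used. So (\ref{eq:lower}) also holds for the estimator of Chen et al.\ (2018), for Storey's estimator at $\tau_1$, and for the true $\pi_0$.

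\section{FDR of the adaptive BHH algorithm}
The first theorem gives the dependence of the FDR of BHH on $\pi_0$. Taking $q=\alpha/\pi_0$ in it describes ABHH with $\pi_0$ known.

\head{Theorem 1} Let $W(\pi_0,q)$ be the supremum, over all designs, of the FDR of BHH at the fixed level $q$. There is an absolute constant $C$ such that, for all $0<\pi_0<1$ and $q>0$,
\[
W(\pi_0,q)\le\pi_0q\{\log(1/\pi_0)+C\}.
\]
On the other hand,
\[
\liminf_{q\to0}\frac{W(\pi_0,q)}{\pi_0q}\ge\frac{\log(1/\pi_0)}{1-\pi_0}.
\]

\head{Theorem 2} Let $W^H(\pi_0,\alpha)$ be the supremum, over regular designs, of the FDR of ABHH at nominal level $\alpha$.
\begin{enumerate}
\item[(a)] There is a constant $C_\ep$, depending only on $\ep$, such that for all $\pi_0$ and $\alpha$,
\[
W^H(\pi_0,\alpha)\le\alpha\Big\{\log\frac1{\max(\pi_0,\alpha)}+C_\ep\Big\}.
\]
\item[(b)] If $\alpha<\tau_1\pi_0$, then
\[
W^H(\pi_0,\alpha)\ge\alpha\Big\{\log\frac1{\pi_0+\alpha\log(1/\alpha)}-2\Big\}.
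\]
\end{enumerate}
Consequently $\sup_{\pi_0}W^H(\pi_0,\alpha)=(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$.

\head{Theorem 3} Call $\psi:(0,1]\to(0,\infty)$ \emph{valid} if BHH at level $\alpha/\psi(\ph)$ has $\FDR\le\alpha$ for every $\alpha\in(0,1)$, every $\pi_0$ and every regular design.
\begin{enumerate}
\item[(a)] Every continuous valid $\psi$ satisfies $\psi(x)\ge x\log(1/x)/(1-x)$ for $0<x<1$.
\item[(b)] There is a constant $A_\ep$, depending only on $\ep$, such that $\psi(x)=x\{\log(1/x)+A_\ep\}$ is valid.
\end{enumerate}

\subsection{An upper bound for data-dependent levels}
Let $\bm p=(p_1,\dots,p_m)$, and let $\bm p_i$ be $\bm p$ with $p_i$ replaced by $0$. Write $Q_i$, $M_i(t)$, $t_i$ and $R_i$ for the values of $Q$, $M(t)$, $\hat t$ and $R$ computed from $\bm p_i$, with the supports unchanged. These are independent of $(H_i,p_i)$, and $R_i\ge1$. Put $Q^*=\max_iQ_i$. Since $M_i=M$ on $[p_i,1]$, we have the usual leave-one-out identity:
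\begin{equation}\label{eq:loo}
\text{if }Q_i=Q\text{ and }p_i\le\max(\hat t,t_i),\text{ then }t_i=\hat t\text{ and }R_i=R.
\end{equation}

Let $\mu_i$ be the null distribution function of $\Lambda(p_i)$. If $t$ is the largest point of $\mathcal S$ with $\Lambda(t)\le z$, then $\mu_i(z)=F_i(t)$. This gives the first inequality in
\begin{equation}\label{eq:mu}
\sum_i\mu_i(z)\le z,\qquad\qquad\sum_i\int g\,d\mu_i\le\int_0^\infty g(z)\,dz .
\end{equation}
The second holds for non-increasing $g\ge0$, and follows by applying the first to the level sets of $g$. Also, $\{M(x)+1\}/2\le M_i(x)\le M(x)+1$. So for all $v,x>0$,
\begin{equation}\label{eq:four}
\sum_i\frac{\mu_i(2vM_i(x))}{M_i(x)}\le4v.
\end{equation}

\head{Lemma 2} Consider any design and any $0<\ep\le1/2$. Suppose that $Q=Q(\bm p)>0$ satisfies the following conditions.
\begin{enumerate}
\item $Q$ is non-increasing in each coordinate, and $Q_i=Q$ whenever $p_i\le\ep$.
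\item If $1/\ep$ or more coordinates exceeding $1-\ep$ are replaced by values at most $\ep$, the new value of $Q$ is at least the old value of $Q^*$.
\item There is a random variable $\bar Q$ that stochastically dominates every $Q_i$.
\end{enumerate}
Then, with $K=\lfloor1/\pi_0\rfloor$ and a constant $c_\ep$ depending only on $\ep$, BHH at level $Q$ satisfies
\[
\FDR\le\pi_0\{h_K\,E\bar Q+c_\ep\|Q^*\|_2\}.
\]

\head{Proof of Lemma 2} We bound the contributions to the FDR of four events that cover the sample space. Note that $Q\le Q_i\le Q^*$, and that a rejected test satisfies $\Lambda(p_i)\le QR$.

\medskip\noindent\emph{Step 1: $R\le K$.} This step follows the harmonic argument of Benjamini and Yekutieli (2001). Let $\phi(x)=I(x\le K)/\lceil x\rceil$ for $x>0$. If test $i$ is rejected and $R\le K$, then $1/R\le\phi(\Lambda(p_i)/Q_i)$. Put $g(z)=E\phi(z/\bar Q)$. By independence, condition 3 and (\ref{eq:mu}), the contribution is at most
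\[
\pi_0\sum_i\int g\,d\mu_i\le\pi_0\int_0^\infty g(z)\,dz=\pi_0h_KE\bar Q.
\]
This step holds for any integer $K\ge1$.

\medskip\noindent\emph{Step 2: $R>K$ and $Q>\ep/2$.} Let $U(y)=\sum_iH_iI(\pi_0\Lambda(p_i)\le y)$ and $Z_a=\sup_{y\ge a}U(y)/y$. By (\ref{eq:mu}) and independence, the mean and variance of $U(y)$ are at most $y$. Rounding $y$ up to a point $2^ka$ with $k\ge1$ gives
\begin{equation}\label{eq:Z}
\|Z_a\|_2\le2+2\sum_{k\ge1}\frac{\|U(2^ka)-EU(2^ka)\|_2}{2^ka}\le2+\frac5{\sqrt a}.
\end{equation}
On the present event $\pi_0QR>\ep/2$, so $V/R\le U(\pi_0QR)/R\le\pi_0QZ_{\ep/2}$. By the Cauchy-Schwarz inequality, the contribution is at most $\pi_0\|Q^*\|_2(2+5\sqrt{2/\ep})$.

\medskip\noindent\emph{Step 3: $Q\le\ep/2$ and $\hat t>\ep$.} A test with $\ep<p_l\le\hat t$ adds $F_l(\hat t)\ge p_l>\ep$ to the sum $\Lambda(\hat t)\le QR$. So there are at most $R/2$ such tests, and $R\le2M(\ep)$. If test $i$ is rejected, it follows that $M_i(\ep)\le R\le2M_i(\ep)$. By independence and (\ref{eq:four}), the contribution is at most
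\[
\pi_0E\sum_i\frac{\mu_i(2Q_iM_i(\ep))}{M_i(\ep)}\le4\pi_0EQ^*.
\]

\medskip\noindent\emph{Step 4: $R>K$ and $\hat t\le\ep$.} Here we show that the randomness of the $H_i$ destroys any staircase beyond height $1/\pi_0$. With $t$ ranging over $\mathcal S\cap[0,\ep]$, define
\begin{align*}
R^-&=\max\{M(t):\Lambda(t)\le QM(t)\},\\
R^+&=\max\{M(t)+1:\Lambda(t)\le Q^*(M(t)+1)\}.
\end{align*}
Since $M\le M_i\le M+1$, we have $R^-\le R_i\le R^+$ whenever $t_i\le\ep$. By (\ref{eq:loo}) and independence, the contribution is at most
\[
\pi_0E\sum_i\frac{\mu_i(Q_iR_i)}{R_i}\,I(R_i>K,\ t_i\le\ep).
\]
For each realization, the $i$-th summand is at most $\int g\,d\mu_i$, where
\[
g(z)=\frac{I(z\le Q^*R^+)}{\max\{R^-,\,K+1,\,\lceil z/Q^*\rceil\}}.
\]
By (\ref{eq:mu}), the contribution is therefore at most
\begin{equation}\label{eq:step4}
\pi_0E\Big[Q^*\Big\{1+\sum_{j>K+1}\frac{I(R^-<j\le R^+)}j\Big\}\Big].
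\end{equation}
Put $r=\lceil1/\ep\rceil$ and $\delta=\ep\pi_0\le1/2$. We claim that
\begin{equation}\label{eq:anti}
P(R^-<j\le R^+)\le r\sqrt{\frac2{\delta(j-1)}},\qquad j\ge2.
\end{equation}

The event is empty if $j>m+1$, so assume $j\le m+1$. Since $P(p_i>1-\ep)\ge\delta$, we can write $p_i=\omega_iy_i+(1-\omega_i)z_i$. Here all the variables $\omega_i,y_i,z_i$ are independent, $\omega_i$ is Bernoulli$(1-\delta)$, $y_i,z_i\in S_i$ and $z_i>1-\ep$. Condition on all the $y_i$ and $z_i$. Let $\mathcal A$ index the $j-1$ smallest $y_i$, with ties broken by index, and condition also on the $\omega_i$ with $i\notin\mathcal A$. The event in (\ref{eq:anti}) is now a subset $\mathcal E$ of $\{0,1\}^{\mathcal A}$.

Take a point of $\mathcal E$, and let $t\le\ep$ attain $R^+$ there. Then $M(t)\ge j-1$. As every $z_i$ exceeds $\ep$, this forces $y_i\le t$ for all $i\in\mathcal A$. Now switch $r$ or more of the $\omega_i$, $i\in\mathcal A$, from $0$ to $1$. The count $M(t)$ rises by at least one, and by condition 2 the level rises to at least the old $Q^*$. Hence $t$ becomes feasible and $R^-\ge j$, so the new point is outside $\mathcal E$. Thus every maximal chain of $\{0,1\}^{\mathcal A}$ meets $\mathcal E$ in at most $r$ points.

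We conclude with the random chain argument of Lubell (1966); see also Erd\H{o}s (1945). Draw a maximal chain uniformly and, independently, $B\sim$ Binomial$(j-1,1-\delta)$. The point of the chain with $B$ ones has the law of $(\omega_i)_{i\in\mathcal A}$. So $\mathcal E$ has probability at most $r\max_kP(B=k)$. The standard binomial bound $\max_kP(B=k)\le(\mathrm{Var}\,B)^{-1/2}$ gives (\ref{eq:anti}).

Finally, $\sum_{k>K}k^{-5/4}\le4K^{-1/4}$ and $\pi_0K\ge1/2$. By (\ref{eq:anti}) and the Cauchy-Schwarz inequality, (\ref{eq:step4}) is at most $\pi_0\|Q^*\|_2\{1+4\sqrt r\,(4/\ep)^{1/4}\}$. Adding the four steps proves the lemma.\done

To apply Lemma 2 to $\ph$ we need two facts about $B\sim$ Binomial$(k-1,\theta)$:
\begin{equation}\label{eq:bin}
E\frac1{1+B}\le\frac1{k\theta},\qquad\qquad\Big\|\frac1{1+B}\Big\|_2\le\frac{\sqrt2}{k\theta}.
\end{equation}
The first is Lemma 1 of Benjamini et al.\ (2006). The same direct summation gives $E[1/\{(1+B)(2+B)\}]\le1/\{k(k+1)\theta^2\}$, which implies the second.

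\head{Lemma 3} Let the design be regular, and let $\psi$ be positive and non-decreasing. Then $Q=\alpha/\psi(\ph)$ satisfies the conditions of Lemma 2. One can take $\bar Q=\alpha/\psi(\bar\pi)$, and $Q^*=\alpha/\psi(\pi^*)$, for random variables $\bar\pi,\pi^*\in(0,1]$ with
\[
E[\pi_0/\bar\pi]\le1+\pi_0,\qquad\qquad\|\pi_0/\pi^*\|_2\le4.
\]

\head{Proof of Lemma 3} All the $\lambda_{ij}$ lie in $[\ep,1-\ep]$, which gives condition 1. In each $\beta(\tau_j)$, the coefficients of any two indicators differ by a factor of at most $1/\ep$. Switching off $1/\ep$ or more indicators therefore lowers $\beta(\tau_j)$ at least as much as switching off any single one. This gives condition 2.

As in Biswas and Chattopadhyay (2020), the inequalities $\tau_j\le\lambda_{ij}\le\eta_j$ give
\begin{equation}\label{eq:storey}
\ph(\bm p_i)\ge\frac1n\sum_j\min\Big\{1,\frac{1+\sum_{l\ne i}I(p_l>\eta_j)}{m(1-\eta_j)}\Big\}.
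\end{equation}
Each $p_l$ stochastically dominates a variable $\xi\ge0$ with $P(\xi>t)=\pi_0(1-t)$ on $[0,1]$. Let $\bar\pi$ be the right side of (\ref{eq:storey}) with the $m-1$ values $p_l$ replaced by independent copies of $\xi$. Its law does not depend on $i$, so condition 3 holds. Put $\theta_j=\pi_0(1-\eta_j)$. Convexity of $1/x$ gives
\[
\frac{\pi_0}{\bar\pi}\le\frac1n\sum_j\Big(\pi_0+\frac{m\theta_j}{1+B_j}\Big),\qquad B_j\sim\text{Binomial}(m-1,\theta_j),
\]
and (\ref{eq:bin}) yields the first bound.

Next, let $\pi^*=\min_i\ph(\bm p_i)$ and $B_j'=\sum_lI(p_l>\eta_j)$. For every $i$, the numerator in (\ref{eq:storey}) is at least $(1+B_j')/2$. Hence $\pi_0/\pi^*\le n^{-1}\sum_j\{1+2m\theta_j/(1+B_j')\}$. As $B_j'$ dominates Binomial$(m,\theta_j)$, (\ref{eq:bin}) gives $\|\pi_0/\pi^*\|_2\le1+2\sqrt2<4$.\done

\subsection{Proofs of the main results}
\head{Proof of Theorem 1} A constant level satisfies the conditions of Lemma 2 with $\ep=1/2$, and $h_K\le1+\log(1/\pi_0)$. This gives the upper bound. For the lower bound, take $\varphi$ constant in (\ref{eq:lower}), divide by $\pi_0q$, let $q\to0$, and then let $L\to\infty$.\done

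\head{Proof of Theorem 2} (a) Lemmas 2 and 3 with $\psi(x)=x$, together with $\pi_0h_K\le\pi_0K\le1$, give
\begin{equation}\label{eq:main}
\FDR\le\alpha\{(1+\pi_0)h_K+4c_\ep\}\le\alpha\{\log(1/\pi_0)+2+4c_\ep\}.
\end{equation}
If $\pi_0<\alpha$, use Step 1 with $K=\lfloor1/\alpha\rfloor$ instead. The event $R\le K$ then contributes at most $\alpha\{\log(1/\alpha)+2\}$. On $R>K$ we have $(\pi_0Q+\alpha)R\ge1$, so $V/R\le(\pi_0Q+\alpha)Z_1$. By Lemma 3 and (\ref{eq:Z}), this has expectation at most $35\alpha$.

(b) Put $x=\pi_0+\alpha\log(1/\alpha)$. The claim is trivial unless $x<e^{-2}$. In that case take $q=\alpha/\pi_0$ and $L=\lfloor1/x\rfloor\le1/\alpha$ in (\ref{eq:lower}). The sum there lies between $h_L-\pi_0L$ and $h_L$, and $\log(1/x)\le h_L\le1+\log(1/\alpha)$. Therefore
\[
W^H(\pi_0,\alpha)/\alpha\ \ge\ h_L-\pi_0L-\alpha Lh_L\ \ge\ \log(1/x)-Lx-\alpha L\ \ge\ \log(1/x)-2.
\]
The last assertion of the theorem follows from (a), and from (b) with $\pi_0=\alpha\log(1/\alpha)$.\done

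\head{Proof of Theorem 3} (a) Fix $\pi_0\in(0,1)$ and put $q=\alpha/\psi(\pi_0)$, which is below $\tau_1$ for small $\alpha$. Validity and (\ref{eq:lower}) give
\[
\psi(\pi_0)\ge\pi_0(1-\pi_0qL)\sum_{\ell=1}^L\frac{(1-\pi_0)^{\ell-1}}\ell.
\]
Let $\alpha\to0$ and then $L\to\infty$.

(b) Take $A_\ep=2+4c_\ep$, so that $\psi$ is increasing on $(0,1]$. Put $D=\log(1/\pi_0)+A_\ep$. Then $\pi_0/\psi(x)=f(\pi_0/x)$, where $f(y)=y/(D+\log y)$. On $[\pi_0,\infty)$ we have $D+\log y\ge2$, so $f$ is concave there. Its tangent at $1$ gives $f(y)\le\{(D-1)y+1\}/D^2$. By Lemma 3,
\[
\pi_0E\bar Q\le\alpha(1+\pi_0)/D,\qquad\qquad\pi_0\|Q^*\|_2\le4\alpha/D.
\]
Lemma 2 now bounds the FDR by the right side of (\ref{eq:main}) divided by $D$, which equals $\alpha$.\done

\subsection{Fisher's exact tests}
Algorithm 1 places each alternative at the second smallest support point. The next theorem shows that some such departure from monotonicity is needed for unbounded inflation.

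\head{Theorem 4} Let the design be regular, and suppose that $G_i(s)/s$ is non-increasing on $S_i$ for every $i$. Then ABHH has $\FDR\le30\alpha/\ep^2$ for all $\pi_0$ and $\alpha$.

\medskip
The hypothesis holds whenever the likelihood ratio of $G_i$ to $F_i$ is non-increasing. For FET, let $X$ be the count in the first group and $c$ the total count. We use the usual two-sided $p$-value, which is the null probability of the values of $X$ that are no more likely than the observed one. With equal group sizes it is a strictly decreasing function of $d=|X-c/2|$. Under the odds ratio $e^\kappa$, the likelihood ratio of $d$ is proportional to $\cosh(\kappa d)$. So Theorem 4 covers such tests for all odds ratios, including the limits $0$ and $\infty$.

\head{Proof of Theorem 4} Let $Q=\alpha/\ph$ and $\lambda_i=\lambda_{i1}$, so that $Q_i=Q$ whenever $p_i\le\lambda_i$. Let $\Gamma_i=\pi_0F_i+(1-\pi_0)G_i$ be the marginal distribution function of $p_i$. The hypothesis gives
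\begin{equation}\label{eq:star}
F_i(t)\Gamma_i(u)\le F_i(u)\Gamma_i(t)\le u\,\Gamma_i(t),\qquad 0\le t\le u\le1.
\end{equation}
Taking $u=1$ shows that $\Gamma_i(\lambda_i)\ge\lambda_i\ge\ep$.

First consider false rejections with $p_i\le\lambda_i$. Put $s_i=\min(t_i,\lambda_i)$. By (\ref{eq:loo}), they contribute at most $\pi_0\sum_iE[F_i(s_i)/R_i]$. Let $D_i$ be the event that $p_i\le\lambda_i$ and $\max(p_i,t_i)>2Q_i$. We claim that
\[
\ep F_i(s_i)\le F_i(s_i)\Gamma_i(\lambda_i)\le2Q_i\Gamma_i(s_i)+F_i(t_i)P(D_i\mid\bm p_i).
\]
If $t_i>2Q_i$, this holds because $P(D_i\mid\bm p_i)=\Gamma_i(\lambda_i)$. Otherwise $\Gamma_i(\lambda_i)=\Gamma_i(u)+P(D_i\mid\bm p_i)$ with $u=\min(2Q_i,\lambda_i)\ge s_i$, and (\ref{eq:star}) applies. Now $F_i(t_i)\le\mu_i(Q_iR_i)$, and $Q_i=Q$ both on $\{p_i\le s_i\}$ and on $D_i$. So the contribution is at most
\[
\frac{\pi_0}\ep\,E\Big[2Q\sum_i\frac{I(p_i\le s_i)}{R_i}+\sum_i\frac{\mu_i(QR_i)}{R_i}I(D_i)\Big].
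\]
By (\ref{eq:loo}), the first sum is at most $1$. The second sum has two kinds of terms.
\begin{itemize}
\item If $t_i\le2Q<p_i$, then $t_i$ is the largest $t\in\mathcal S\cap[0,2Q]$ with $\Lambda(t)\le Q(M(t)+1)$, and $R_i=M(t_i)+1$. So all these $R_i$ coincide, as in the argument of D\"ohler et al.\ (2018). By (\ref{eq:mu}), these terms total at most $Q$.
\item If $t_i>2Q$, then, as in Step 3, at most $R_i/2$ coordinates of $\bm p_i$ lie in $(2Q,t_i]$. So $M_i(2Q)\le R_i\le2M_i(2Q)$. By (\ref{eq:four}), these terms total at most $4Q$.
\end{itemize}
Thus false rejections with $p_i\le\lambda_i$ contribute at most $7\pi_0EQ/\ep$.

A false rejection with $p_i>\lambda_i$ forces $\hat t>\ep$. On $Q\le\ep/2$, Step 3 bounds the contribution by $4\pi_0EQ^*$. On $Q>\ep/2$ we use $1\le2Q_i/\ep$ and $R\ge M_i(p_i)$. A null $p_i$ is distributed as a uniform variable rounded up to $S_i$, and $\lambda_i\in S_i$. So the remaining contribution is at most
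\[
\frac{2\pi_0}\ep\sum_i\int_{\lambda_i}^1E\frac{Q_i}{M_i(u)}\,du.
\]
Let $k(u)$ be the number of $l$ with $\lambda_l\le u$. For $u\ge\lambda_i$, the variable $M_i(u)-1$ dominates Binomial$(k(u)-1,\ep)$. By (\ref{eq:bin}), the integrand is at most $\sqrt2\|Q^*\|_2/\{\ep k(u)\}$. Exactly $k(u)$ indices contribute at $u$, so the display is at most $2\sqrt2\,\pi_0\|Q^*\|_2/\ep^2$.

Since $\pi_0\|Q^*\|_2\le4\alpha$ and $\ep<1/2$, the total is at most $4\alpha(7/\ep+4+2\sqrt2/\ep^2)\le30\alpha/\ep^2$.\done

Adding one subject to one group changes the conclusion, because the supports of FET then form an exact staircase.

\head{Theorem 5} Fix $\ep$ and the tuning parameters. For every sufficiently small $\alpha$ there are $N$, $\pi_0$ and a regular design of two-sided FETs, all with group sizes $N$ and $N+1$ and with one common odds ratio under the alternative, for which ABHH has
\[
\FDR\ge0.4\,\alpha\sqrt{\log(1/\alpha)}.
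\]

\head{Proof of Theorem 5} For a total count $2\le c\le N$, the null mass function of $X$ is
\[
f_c(x)=\binom Nx\binom{N+1}{c-x}\Big/\binom{2N+1}c,\qquad 0\le x\le c,
\]
which is strictly log-concave. Put $b_c=\binom Nc/\binom{2N+1}c=f_c(c)$. Direct calculation gives
\[
f_c(0)=\frac{N+1}{N+1-c}\,b_c,\qquad f_c(c-1)=cf_c(0),\qquad f_c(1)\ge cf_c(0).
\]
So $x=c$ is the least likely value and $x=0$ is the next. The two smallest $p$-values are therefore $b_c$ and
\[
b_c+f_c(0)=\frac{2N+2-c}{N+1-c}\,b_c=b_{c-1}.
\]
Under the odds ratio $0$ we have $X=0$, so the $p$-value equals $b_{c-1}$, as Algorithm 1 requires.

Put $c_0=\lceil\frac12\log_2(1/\alpha)\rceil$ and $L=\lfloor\sqrt{c_0}/2\rfloor$. Give block $\ell$ the total count $c_0+L+1-\ell$. Then $a_\ell=b_{c_0+L+1-\ell}$ for $1\le\ell\le L+2$. Take $q=a_{L+1}=b_{c_0}$. As $N\to\infty$, $f_c$ tends to the Binomial$(c,1/2)$ mass function. So we can fix $N$ large enough that
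\[
\sqrt\alpha/4\le q\le\sqrt\alpha,\qquad 2<a_{\ell+1}/a_\ell\le3\quad(1\le\ell\le L+1),
\]
and that $\max_xf_c(x)\le c_0^{-1/2}$ for all the counts used.

Each value of $f_c$ is taken at most twice, so the gaps in the supports are at most $2c_0^{-1/2}$. Hence $\eta_j\to\tau_j$ as $\alpha\to0$, and
\[
\gamma=\frac1n\sum_j\frac{1-\tau_j}{1-\eta_j}
\]
satisfies $\gamma\ge1$ and $\gamma\to1$. For small $\alpha$ the design is regular and $a_{L+2}\le\tau_1$. Set $\pi_0=\alpha/(\gamma q)\le4\sqrt\alpha$. As $m_{L+1}\to\infty$, $\beta(\tau_j)$ converges in probability to $\pi_0(1-\tau_j)/(1-\eta_j)$, which is below $1$ for small $\alpha$. Thus $\alpha/\ph\to q$.

It remains to choose $m_1,\dots,m_L$. Recursively, let $m_\ell$ be the largest integer for which $\Lambda(a_\ell)<qk_\ell$. The earlier blocks add at most $(k_\ell-1)a_\ell$ to $\Lambda(a_\ell)$, the later blocks add nothing, and $a_\ell<q$. So $m_\ell\ge1$. Maximality gives $\Lambda(a_\ell)\ge qk_\ell-a_\ell$. This proves (\ref{eq:stair}) and also shows that $m_\ell a_\ell\ge k_\ell(q-a_\ell)$. Since $a_1+\dots+a_L\le q$, we get
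\[
\sum_{\ell=1}^L\frac{m_\ell a_\ell}{k_\ell}\ge q(L-1).
\]
Moreover $k_{\ell+1}\le(1+q/a_\ell)k_\ell\le4^Lk_\ell$. Hence $k_L\le4^{L^2}\le2^{c_0/2}\le2\alpha^{-1/4}$, and $\pi_0k_L\le8\alpha^{1/4}$. For small $\alpha$, Lemma 1 gives
\[
\liminf_{m_{L+1}\to\infty}\FDR\ \ge\ (1-8\alpha^{1/4})^2\,\frac\alpha\gamma\,(L-1)=(1+o(1))\,\alpha\sqrt{\frac{\log(1/\alpha)}{8\log2}}.
\]
As $(8\log2)^{-1/2}>0.42$, the claimed inequality holds strictly for small $\alpha$ and large $m_{L+1}$. With $m$ fixed, the FDR is continuous in the odds ratio, so a small positive odds ratio also works.\done

\section{Remarks}
The lower bounds are worst-case statements. The designs depend on $\alpha$ and $\pi_0$, and by Theorem 2(a) a large inflation needs a small $\pi_0$. They do not conflict with the simulations of Chen et al.\ (2018), which used $\pi_0\ge0.5$. They do show that a more accurate estimator cannot make ABHH valid, since the true $\pi_0$ fails in the same way. Theorem 3(a) restricts the gain at moderate $\pi_0$ too: an estimate of $1/2$ must be raised to at least $\log2\approx0.69$ before it is plugged in. Procedures with other critical values, such as those of D\"ohler et al.\ (2018), are not subject to these bounds.

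The constants in the upper bounds have not been optimized. Theorem 3(b) identifies the correct order of the plug-in value and is not offered as a practical rule, and Theorem 4 does not assert control at level $\alpha$. Two further gaps remain. The bounds of Theorem 2 on $\sup_{\pi_0}W^H(\pi_0,\alpha)$ differ by $\alpha\log\log(1/\alpha)+O(\alpha)$. For FET with unequal group sizes, the order of the worst inflation is only located between $\sqrt{\log(1/\alpha)}$ and $\log(1/\alpha)$.

\section*{References}
\begin{small}
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Armstrong, T. B. (2022), ``False discovery rate adjustments for average significance level controlling tests,'' arXiv:2209.13686.

Barber, R. F., and Samworth, R. J. (2025), ``False discovery rate control with compound p-values,'' arXiv:2507.21465.

Benjamini, Y., and Hochberg, Y. (1995), ``Controlling the false discovery rate: a practical and powerful approach to multiple testing,'' \textit{Journal of the Royal Statistical Society: Series B}, 57(1), 289--300.

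Benjamini, Y., Krieger, A. M., and Yekutieli, D. (2006), ``Adaptive linear step-up procedures that control the false discovery rate,'' \textit{Biometrika}, 93(3), 491--507.

Benjamini, Y., and Yekutieli, D. (2001), ``The control of the false discovery rate in multiple testing under dependency,'' \textit{Annals of Statistics}, 29(4), 1165--1188.

Biswas, A., and Chattopadhyay, G. (2020), ``Modified estimator for the proportion of true null hypotheses under discrete setup with proven FDR control by the adaptive Benjamini-Hochberg procedure,'' arXiv:2009.03803.

Blanchard, G., and Roquain, E. (2009), ``Adaptive false discovery rate control under independence and dependence,'' \textit{Journal of Machine Learning Research}, 10, 2837--2871.

Chen, X., Doerge, R. W., and Heyse, J. F. (2018), ``Multiple testing with discrete data: Proportion of true null hypotheses and two adaptive FDR procedures,'' \textit{Biometrical Journal}, 60(4), 761--779.

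D\"ohler, S., Durand, G., and Roquain, E. (2018), ``New FDR bounds for discrete and heterogeneous tests,'' \textit{Electronic Journal of Statistics}, 12(1), 1867--1900.

Erd\H{o}s, P. (1945), ``On a lemma of Littlewood and Offord,'' \textit{Bulletin of the American Mathematical Society}, 51, 898--902.

Guo, W., and Rao, M. B. (2008), ``On control of the false discovery rate under no assumption of dependency,'' \textit{Journal of Statistical Planning and Inference}, 138(10), 3176--3188.

Heller, R., and Gur, H. (2011), ``False discovery rate controlling procedures for discrete tests,'' arXiv:1112.4627.

Heyse, J. F. (2011), ``A false discovery rate procedure for categorical data,'' in \textit{Recent Advances in Biostatistics: False Discovery Rates, Survival Analysis, and Related Topics}, World Scientific, 43--58.

Ignatiadis, N., Wang, R., and Ramdas, A. (2026), ``Tiny but uniform improvements of adaptive BH procedures via compound e-values,'' arXiv:2603.21424.

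Lubell, D. (1966), ``A short proof of Sperner's lemma,'' \textit{Journal of Combinatorial Theory}, 1(2), 299.

Meah, I., and D\"ohler, S. (2026), ``Improved null proportion estimators for multiple discrete tests with plug-in FDR control,'' arXiv:2307.13557.

Storey, J. D., Taylor, J. E., and Siegmund, D. (2004), ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach,'' \textit{Journal of the Royal Statistical Society: Series B}, 66(1), 187--205.

Su, W. J. (2018), ``The FDR-linking theorem,'' arXiv:1812.08965.

\end{small}
\end{document}
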